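\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}

\newcommand{\A}{\mathtt{A}}
\newcommand{\C}{\mathtt{C}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title[Identifying Triangles under the Kimura Models]{Semialgebraic Conditions for Identifying Triangles under the Kimura Models}
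\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether sequence data can locate the hybrid node of a triangle is a basic question about phylogenetic networks. Currie et al.\ answered it for the Jukes-Cantor model by finding the inequalities that define a 3-leaf triangle network model, and they left the Kimura models open. We give a complete semialgebraic description of the triangle under the Kimura 3-parameter model. It restricts to a complete description under the Kimura 2-parameter model, and then to the theorem of Currie et al. Under each of these models, all seven regions in the Venn diagram of the three triangle orientations are full-dimensional, so the hybrid node is not generically identifiable. The biological interpretation, however, changes. Under the Kimura models the signal of hybridization need not decay, and we determine exactly when it survives arbitrarily long pendant edges. We also show that the hybrid node becomes generically identifiable under the strand symmetric model, or when all edges share a reversible rate matrix with two distinct nonzero eigenvalues.
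\end{abstract}

\maketitle

\section{Introduction}

Phylogenetic networks record evolutionary histories in which lineages merge as well as split. When two close relatives hybridize, the resulting cycle is often a triangle, and close relatives are the species most likely to hybridize \cite{Mallet}. One would therefore like to know when aligned sequences determine which vertex of a triangle is the hybrid.

Most identifiability theorems for site-pattern data set this question aside. The results of \cite{GL,Gross21} concern triangle-free networks. Brits et al.\ \cite{Brits} prove that level-1 networks are identifiable at all parameter values under the Jukes-Cantor (JC), Kimura 2-parameter (K2P) and Kimura 3-parameter (K3P) models, modulo redirecting triangles. Casanellas et al.\ \cite{Cas} treat equivariant models, including the strand symmetric model, and their main theorem for four states again holds up to the placement of the reticulation in each 3-cycle. For JC, K2P and K3P, phylogenetic invariants are known not to locate the hybrid \cite{Gross21,CGM}. This does not say whether the models themselves overlap, since that depends on inequalities. For gene tree data, such inequalities were studied in \cite{ABGR}.

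The closest work to ours is that of Currie et al.\ \cite{Currie}. Their main theorem is a complete semialgebraic description of the 3-leaf JC triangle model. They deduce that the hybrid is determined on one open set of parameters and undetermined on another. They also find that it can be determined only if the hybridization is recent, the parents are sufficiently diverged, and both parents contribute substantially. In their discussion they raise the corresponding problem for K2P and K3P. The next example shows that the answer is different in kind.

\begin{example}\label{ex:intro}
Take a K2P triangle in which, on every edge, the transition rate is four times the rate of each transversion. Let the reticulation edges have lengths $0.01$ and $0.03$, and let the third edge of the triangle have length $0.01$. Under JC, the hybrid could not be located once its pendant edge was longer than $0.01$ \cite[Section~3.5]{Currie}. Here Corollary~\ref{cor:criterion} shows that no K3P triangle with a different hybrid gives the same distribution. This holds for all pendant edge lengths and all inheritance probabilities.
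\end{example}

Our main result, Theorem~\ref{thm:main}, is a complete description of the K3P triangle model, a 14-dimensional subset of $\R^{15}$. It contains the K2P description and the 4-dimensional description of \cite[Theorem~3.1]{Currie} as special cases. The proof rests on one observation: after rescaling, the Fourier coordinates are inner products of six vectors in the plane. The parameters can then be recovered up to one rotation, and membership in the model becomes a question of plane geometry.

Some ingredients are not new. The reduction of the parameters at the hybrid node follows \cite{Currie}. Our determinantal inequalities extend the JC inequality of Englander et al.\ \cite{Eng}, and Kimura triangles were separated from trees in \cite{Brits}. That the K3P triangle satisfies an equation is known from computation, and we claim no novelty for the quartic $F$ below; see \cite{GKM,CH} for computations on sunlet varieties. Rotating planar vectors with positive inner products into a quadrant is a standard device for completely positive matrices \cite{BSM}.

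In \textit{Materials and Methods} we define the models and their Fourier parameterization. In \textit{Results} we determine what can be recovered of the numerical parameters, state the semialgebraic description, and apply it to model intersections and to the decay of the signal. We then turn to two neighboring classes of models. The main theorem is proved in the appendix. None of the proofs uses computer algebra.

\section{Materials and Methods}

\subsection{Phylogenetic Network Models}

The semi-directed network $\N_1$ consists of a triangle with one leaf attached to each vertex. We number its edges as in \cite{Currie}. Edges $1,2,3$ are pendant to leaves $1,2,3$. Edge $5$ joins the neighbors of leaves $2$ and $3$. The reticulation edges $4$ and $6$ run from the neighbors of leaves $2$ and $3$, respectively, to the neighbor of leaf $1$, which is the hybrid node.

A site evolves on the tree without edge $6$ with probability $\delta\in(0,1)$, and otherwise on the tree without edge $4$. The networks $\N_2$ and $\N_3$ are obtained by exchanging leaf $1$ with leaf $2$ or $3$. We write $\M_h$ for the set of site-pattern distributions arising on $\N_h$. The hybrid node is \emph{generically identifiable} if, for $h\ne h'$, the parameters of $\N_h$ that map into $\M_{h'}$ have measure zero.

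\subsection{The Fourier Coordinates}

Identify $\{\A,\C,\G,\T\}$ with the Klein four-group, with $\A$ as the identity. Throughout, $(i,j,k)$ is an ordering of $\C,\G,\T$. It is \emph{even} if it is a cyclic shift of $(\C,\G,\T)$. The letters $l,l'$ denote arbitrary, possibly equal, elements of $\{\C,\G,\T\}$.

In the continuous-time K3P model the root distribution is uniform, and each edge $m$ has its own three parameters $\rho^m_\C,\rho^m_\G,\rho^m_\T>0$. Here $\rho^m_i$ is the expected number of substitutions per site that add $i$ to the state. The K2P model is the case $\rho^m_\C=\rho^m_\T$, and JC is the case where all three agree. The Fourier parameters of the edge are the eigenvalues of its transition matrix,
\[
a^m_\A=1,\qquad a^m_i=\exp(-2\rho^m_j-2\rho^m_k).
\]

For a positive vector $a=(a_\C,a_\G,a_\T)$, put
\[
\hat a_i=\frac{a_ja_k}{a_i},\qquad\text{so that}\qquad a_i=\sqrt{\hat a_j\hat a_k}.
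\]
The map $a\mapsto\hat a$ is a bijection of $\R^3_{>0}$. It commutes with entrywise products and with positive scalar multiples. Since $\hat a^m_i=\exp(-4\rho^m_i)$, a positive vector $a$ is the Fourier parameter of an edge exactly when all $\hat a_i<1$.

The discrete Fourier transform \cite{ES,SS} is an invertible linear map from site-pattern probabilities to coordinates $q_{\omega_1\omega_2\omega_3}$. These vanish unless $\omega_1+\omega_2+\omega_3=\A$, and $q_{\A\A\A}=1$. The fifteen remaining coordinates are
\[
x_i=q_{\A ii},\qquad y_i=q_{i\A i},\qquad z_i=q_{ii\A},\qquad q_{ijk}.
\]
We collect them in a point $\q\in\R^{15}$, and regard $\M_h$ as a subset of $\R^{15}$. Unless stated otherwise, $\M_h$ is the K3P model. Let $L_{\mathrm{K2P}}$ be the 9-dimensional subspace fixed by the exchange $\C\leftrightarrow\T$. Let $L_{\mathrm{JC}}$ be the 4-dimensional subspace fixed by all permutations of $\C,\G,\T$.

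\subsection{Parameterization of the 3-Leaf Kimura Networks}

On $\N_1$, for $\omega_1+\omega_2+\omega_3=\A$,
\[
q_{\omega_1\omega_2\omega_3}=a^1_{\omega_1}a^2_{\omega_2}a^3_{\omega_3}
\bigl(\delta\,a^4_{\omega_1}a^5_{\omega_3}+(1-\delta)\,a^6_{\omega_1}a^5_{\omega_2}\bigr).
\]
Using entrywise products, define the \emph{reduced parameters}
\[
\alpha=\delta a^1a^4,\qquad \beta=(1-\delta)a^1a^6,\qquad b=a^2,\qquad c=a^3,\qquad e=a^5,
\]
and put $d=be$. The parameterization becomes
\begin{equation}\label{eq:param}
x_i=c_id_i,\qquad
\frac{y_i}{x_i}=\frac{\alpha_i}{b_i}+\frac{\beta_i}{d_i},\qquad
z_i=\alpha_ib_i+\beta_id_i,\qquad
\frac{q_{ijk}}{x_k}=\alpha_i\frac{b_j}{b_k}+\beta_i\frac{d_j}{d_k}.
\end{equation}
Positive vectors $\alpha,\beta,b,c,e$ arise from the network exactly when
\begin{equation}\label{eq:adm}
\hat b_l,\ \hat c_l,\ \hat e_l<1\qquad\text{and}\qquad \hat\alpha_l+\hat\beta_{l'}<1\qquad\text{for all }l,l'.
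\end{equation}
Necessity follows from $\hat\alpha_l<\delta$ and $\hat\beta_{l'}<1-\delta$. For sufficiency, choose $\delta$ strictly between $\max_l\hat\alpha_l$ and $1-\max_l\hat\beta_l$. Then take $a^1=(\lambda,\lambda,\lambda)$ with $\lambda<1$ close to $1$, and solve for $a^4$ and $a^6$.

\section{Results}

\subsection{Identifiability of Numerical Parameters}

For $\q$ with positive coordinates, define
\[
B_{jk}=\begin{pmatrix} y_i/x_i & q_{ijk}/x_k\\ q_{ikj}/x_j & z_i\end{pmatrix},
\qquad
\Delta_i=x_jx_ky_iz_i-x_iq_{ijk}q_{ikj}.
\]
Then $B_{kj}=B_{jk}^\top$ and $\det B_{jk}=\Delta_i/(x_\C x_\G x_\T)$.

A \emph{factorization} of $\q$ is a triple of real $2\times2$ matrices $V_\C,V_\G,V_\T$ with $B_{jk}=V_jV_k^\top$ for all $j\ne k$. We write $f_i$ and $g_i$ for the first and second rows of $V_i$, and set
\begin{equation}\label{eq:uv}
u_i=f_i-g_i,\qquad v_i=g_i-\hat x_if_i.
\end{equation}

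\begin{lemma}[Planar form of the model]\label{lem:planar}
For positive reduced parameters, put $x=cd$ and
\begin{equation}\label{eq:V}
V_i=\begin{pmatrix}\sqrt{\hat\alpha_i/\hat b_i}&\sqrt{\hat\beta_i/\hat d_i}\\[4pt]
\sqrt{\hat\alpha_i\hat b_i}&\sqrt{\hat\beta_i\hat d_i}\end{pmatrix}.
\end{equation}
This is a bijection onto the tuples $(x,V_\C,V_\G,V_\T)$ with positive entries. Under it, the last three equations of \eqref{eq:param} become $B_{jk}=V_jV_k^\top$, and $\hat e_i<1$ becomes $\det V_i<0$.

Moreover, $\q\in\M_1$ if and only if $\q$ is positive, all $\hat x_i<1$, and $\q$ has a factorization such that
\begin{itemize}
\item[(P1)] $\det V_i<0$ for all $i$;
\item[(P2)] $u_i$ and $v_i$ have positive entries for all $i$;
\item[(P3)] $f_{l1}g_{l1}+f_{l'2}g_{l'2}<1$ for all $l,l'$.
\end{itemize}
\end{lemma}

\begin{proof}
The inverse map is given by
\begin{equation}\label{eq:inverse}
\hat\alpha_i=f_{i1}g_{i1},\qquad \hat\beta_i=f_{i2}g_{i2},\qquad
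\hat b_i=g_{i1}/f_{i1},\qquad \hat d_i=g_{i2}/f_{i2},
\end{equation}
with $e=d/b$ and $c=x/d$. Since $\sqrt{\hat a_j\hat a_k}=a_i$ and $\sqrt{\hat a_k/\hat a_j}=a_j/a_k$, the entries of $V_jV_k^\top$ are the right-hand sides in \eqref{eq:param}. Also
\begin{gather*}
\det V_i=f_{i1}f_{i2}(\hat d_i-\hat b_i),\\
u_i=\bigl(f_{i1}(1-\hat b_i),\,f_{i2}(1-\hat d_i)\bigr),\qquad
v_i=\bigl(f_{i1}(\hat b_i-\hat x_i),\,f_{i2}(\hat d_i-\hat x_i)\bigr).
\end{gather*}
The conditions $\hat b_i,\hat c_i,\hat e_i<1$ say that $\hat x_i<\hat d_i<\hat b_i<1$. They are therefore equivalent to $\hat x_i<1$, (P1) and (P2). The rest of \eqref{eq:adm} is (P3).

Finally, any real factorization satisfying (P2), with $0<\hat x_i<1$, has positive entries. Indeed, $(1-\hat x_i)f_i=u_i+v_i$ and $(1-\hat x_i)g_i=\hat x_iu_i+v_i$.
\end{proof}

When all $\Delta_i>0$, define for even $(i,j,k)$
\[
B_{ii}=B_{ij}B_{kj}^{-1}B_{ki}.
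\]
Define also the polynomial
\[
F=\sum_{(i,j,k)}\sgn(ijk)\,x_iy_jz_kq_{ijk}
-q_{\C\G\T}q_{\G\T\C}q_{\T\C\G}+q_{\C\T\G}q_{\T\G\C}q_{\G\C\T},
\]
where the sum runs over all six orderings. It changes sign when two leaves are exchanged, and when two of $\C,\G,\T$ are exchanged. In particular, it vanishes on $L_{\mathrm{K2P}}$.

\begin{lemma}[Existence and uniqueness of factorizations]\label{lem:fact}
Let $\q$ be positive with all $\Delta_i>0$.
\begin{itemize}
\item[(a)] Each $B_{ii}$ is symmetric if and only if $F(\q)=0$.
\item[(b)] Every factorization satisfies $B_{ii}=V_iV_i^\top$.
\item[(c)] If $F(\q)=0$ and the quadratic form of $B_{\C\C}$ takes a positive value, then $\q$ has a factorization satisfying (P1). It is unique up to a common rotation of the six rows.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. A $2\times2$ matrix $H$ is symmetric exactly when $\tr(H\Omega)=0$. We have $B_{kj}^{-1}=-\Omega B_{jk}\Omega/\det B_{jk}$ and
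\[
B_{jk}\Omega=\begin{pmatrix}-q_{ijk}/x_k&y_i/x_i\\-z_i&q_{ikj}/x_j\end{pmatrix}.
\]
The trace of a product of three $2\times 2$ matrices has eight terms. Writing them out for even $(i,j,k)$ gives
\begin{equation}\label{eq:trace}
-\det B_{jk}\cdot\tr(B_{ii}\Omega)=\tr(B_{ij}\Omega\,B_{jk}\Omega\,B_{ki}\Omega)=\frac{F}{x_\C x_\G x_\T}.
\end{equation}

(b) The $V_i$ are invertible, and $V_iV_j^\top(V_kV_j^\top)^{-1}V_kV_i^\top=V_iV_i^\top$.

(c) The matrix $B_{\C\C}$ is symmetric with positive determinant, so it is positive definite. Choose $V_\C$ with $V_\C V_\C^\top=B_{\C\C}$ and $\det V_\C<0$. Put $V_j=B_{j\C}(V_\C^\top)^{-1}$ for $j=\G,\T$. These have negative determinants and satisfy $V_jV_\C^\top=B_{j\C}$. Also
\[
V_\T V_\G^\top=B_{\T\C}B_{\C\C}^{-1}B_{\C\G}=B_{\T\G}.
\]
By (b), every factorization satisfying (P1) arises in this way. The matrix $V_\C$ is determined up to right multiplication by a rotation.
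\end{proof}

Thus the distribution determines the fifteen reduced parameters up to a single angle, and \eqref{eq:inverse} recovers them from that angle. For example, $\hat\alpha_i+\hat\beta_i$ is identifiable, since it is the off-diagonal entry of $B_{ii}$.

\subsection{A Semialgebraic Description of the Kimura 3-Leaf Triangle Network Models}

Suppose that $\q$ is positive, all $\Delta_i>0$, and $F(\q)=0$. The nine blocks $B_{ll'}$ then form a symmetric $6\times6$ matrix. It defines a bilinear form $\ip{\cdot}{\cdot}$ on the space with formal basis $f_\C,g_\C,f_\G,g_\G,f_\T,g_\T$. Define $u_i,v_i$ in this space by \eqref{eq:uv}, and put $h_i=\ip{f_i}{g_i}$. All these inner products are explicit rational functions of $\q$. For instance,
\[
\ip{u_j}{v_k}=\frac{q_{ijk}}{x_k}-z_i-\hat x_k\Bigl(\frac{y_i}{x_i}-\frac{q_{ikj}}{x_j}\Bigr).
\]
When a factorization exists, the form is the ordinary dot product of its rows, by Lemma~\ref{lem:fact}(b).

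The last condition of the theorem needs some more notation, which is used only when \eqref{c:acute} and \eqref{c:h} hold. Among the nine pairs $(u_l,v_{l'})$, choose any pair $(u,v)$ that minimizes
\[
\kappa=\frac{\ip uv^2}{\ip uu\ip vv}.
\]
For $\zeta\in\R^2$ put $N(\zeta)=(\zeta_1+\zeta_2)^2-4\kappa\zeta_1\zeta_2$. For even $(i,j,k)$, define vectors in $\R^2$ by
\[
p_i=\Bigl(\frac{2\ip{f_i}{v}\ip{g_i}{v}}{\ip vv}-h_i,\ \ h_i-\frac{2\ip{f_i}{u}\ip{g_i}{u}}{\ip uu}\Bigr),
\qquad
r_k=\frac{p_i-p_j}{2-h_i-h_j}.
\]
Let $Z$ be the following list of eight vectors: $(1,0)$, $(0,1)$, and $(|r''|,|r'|)$ for each of the six vectors $(r',r'')=r_j\pm r_k$.

\begin{theorem}[Semialgebraic description of $\M_1$]\label{thm:main}
A point $\q\in\R^{15}$ belongs to the K3P model $\M_1$ if and only if the following hold, for all values of the indices:
\begin{align}
&\text{all coordinates of $\q$ are positive, and }x_jx_k<x_i;\label{c:pos}\\
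&x_jx_ky_iz_i-x_iq_{ijk}q_{ikj}>0;\label{c:det}\\
&F(\q)=0;\label{c:F}\\
&\ip{u_l}{u_{l'}}>0,\qquad\ip{u_l}{v_{l'}}>0,\qquad\ip{v_l}{v_{l'}}>0;\label{c:acute}\\
&h_i<1;\label{c:h}\\
&\text{at least one }\zeta\in Z\text{ satisfies }\max_k\,(r_k\cdot\zeta)^2<N(\zeta).\label{c:last}
\end{align}
\end{theorem}

The proof is given in Appendix~\ref{app}. The choice of $(u,v)$, the absolute values and the choice of $\zeta$ are finite case distinctions. The theorem is therefore a quantifier-free description by rational functions of $\q$. Descriptions of $\M_2$ and $\M_3$ follow by exchanging leaves.

\begin{corollary}[The K2P and JC models]\label{cor:sub}
The K2P and JC models on $\N_1$ are $\M_1\cap L_{\mathrm{K2P}}$ and $\M_1\cap L_{\mathrm{JC}}$.
\begin{itemize}
\item[(a)] A point of $L_{\mathrm{K2P}}$ is in the K2P model if and only if it satisfies \eqref{c:pos}, \eqref{c:det}, \eqref{c:acute}, \eqref{c:h}, and the vector $r_\C=(r',r'')$ satisfies
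\[
\min(r',r'')<1,\qquad \max(r',r'')>-1.
\]
\item[(b)] A point of $L_{\mathrm{JC}}$, with coordinates $x,y,z$ and $w=q_{\C\G\T}$, is in the JC model if and only if
\begin{equation}\label{eq:JC}
y,z>0,\qquad 0<w<x<1,\qquad xyz>w^2,\qquad w+x(w-y-z)>0.
\end{equation}
\end{itemize}
\end{corollary}

\begin{proof}
The K2P model is contained in $\M_1\cap L_{\mathrm{K2P}}$. Conversely, for $\q$ in this intersection we have $x_\C=x_\T$ and $B_{\C\G}=B_{\T\G}$. Hence $V_\C=V_\T$ in every factorization. By \eqref{eq:inverse}, the reduced parameters are fixed by $\C\leftrightarrow\T$. So are the edge parameters constructed after \eqref{eq:adm}. Applying this argument to every transposition gives the JC statement.

(a) Here $F=0$ automatically. Under the other listed conditions, a factorization exists by Lemma~\ref{lem:fact} and has $V_\C=V_\T$. Thus $r_\G=0$ and $r_\T=-r_\C$. If $|r'|<1$ or $|r''|<1$, then $(1,0)$ or $(0,1)$ satisfies \eqref{c:last}. If $r'r''<0$, then $(|r''|,|r'|)$ does, because it is orthogonal to $r_\C$ and $N$ is positive definite (Lemma~\ref{lem:rot}). In the remaining case, $r',r''$ are both at least $1$ or both at most $-1$. Then $|r_\C\cdot\zeta|\ge\zeta_1+\zeta_2\ge\sqrt{N(\zeta)}$ for every nonnegative $\zeta$.

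(b) All nine blocks equal $\left(\begin{smallmatrix}y/x&w/x\\w/x&z\end{smallmatrix}\right)$, and \eqref{c:det} says that this matrix is positive definite. So \eqref{c:acute} reduces to $\ip{u_l}{v_{l'}}=\bigl(w+x(w-y-z)\bigr)/x>0$. Condition \eqref{c:h} is $w<x$. Condition \eqref{c:last} holds because every $r_k=0$.
\end{proof}

Part (b) recovers \cite[Theorem~3.1]{Currie}. The further inequalities listed there, such as $w>xy$, hold on the model and are thus consequences of \eqref{eq:JC}.

\begin{remark}
Condition \eqref{c:last} has no JC counterpart, but it cannot be dropped even for K2P. In the order $\C,\G,\T$, take $\hat\alpha=(0.6,0.1,0.6)$, $\hat\beta=(0.1,0.6,0.1)$, $\hat e_i=1/2$ and $\hat b_i=\hat c_i=1-\epsilon$. The point \eqref{eq:param} satisfies \eqref{c:pos}--\eqref{c:h}. As $\epsilon\to0$, the vectors $v_i$ and $u_i$ approach the two coordinate axes, so only rotations near the identity preserve (P2). Since $\hat\alpha_\C+\hat\beta_\G=1.2$, all such rotations violate (P3) when $\epsilon$ is small.
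\end{remark}

\subsection{Model Intersections and Implications for Identifiability}

Applied to $\q$ with its leaves permuted, Theorem~\ref{thm:main} decides exactly which of the three models contain $\q$. We now show that every nonempty answer occurs on a full-dimensional set. Let $Y=\{F=0\}$. This hypersurface is invariant under permutations of the leaves, so it contains all three models.

\begin{lemma}\label{lem:open}
Each $\M_h$ is an open subset of $Y$ and a smooth manifold of dimension $14$.
\end{lemma}

\begin{proof}
Take $h=1$ and $\q\in\M_1$, with a factorization satisfying (P1)--(P3). For $\q'\in Y$ near $\q$, start the construction in Lemma~\ref{lem:fact}(c) from $V'_\C=(B'_{\C\C})^{1/2}B_{\C\C}^{-1/2}V_\C$. The resulting factorization depends continuously on $\q'$. All conditions of Lemma~\ref{lem:planar} are strict, so $\q'\in\M_1$.

Near $\q$, the $x_i$ and the entries of $B_{\C\G},B_{\G\T},B_{\T\C}$ form a coordinate system. By \eqref{eq:trace}, $F$ is a nonzero linear function of $B_{\C\G}$ when the other coordinates are fixed. Hence $Y$ is smooth at $\q$.
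\end{proof}

\begin{theorem}\label{thm:venn}
Consider the K3P, K2P or JC model, and let $S\subseteq\{1,2,3\}$ be nonempty. The set of points that lie in $\M_h$ exactly for $h\in S$ contains a nonempty open subset of $Y$, $L_{\mathrm{K2P}}$ or $L_{\mathrm{JC}}$, respectively, of dimension $14$, $9$ or $4$. In particular, the hybrid node is not generically identifiable under either Kimura model.
\end{theorem}

\begin{proof}
Take the JC point with $(x,y,z)=(0.2,0.3,0.4)$ and $0<w\le0.15$. For each of the three hybrids, all inequalities in \eqref{eq:JC} hold except possibly the last. For $h=1,2,3$, the last one reads
\[
w>7/60,\qquad w>9/65,\qquad w>1/7,
\]
respectively. So $w=0.13,\ 0.14,\ 0.15$ give $S=\{1\},\ \{1,2\},\ \{1,2,3\}$. Permuting leaves gives the other sets $S$.

Membership in a model persists in a neighborhood in $Y$, by Lemma~\ref{lem:open}. Each exclusion comes from a strictly negative value of $\ip{u_\C}{v_\G}$ at the permuted point, so it also persists. Intersecting with $L_{\mathrm{K2P}}$ or $L_{\mathrm{JC}}$ and using Corollary~\ref{cor:sub} gives the other two cases. Finally, the parameterization is continuous. The preimage of $\M_1\cap\M_2\cap\M_3$ is therefore a nonempty open set of parameters, and has positive measure.
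\end{proof}

\subsection{Implications for Network Inference in Practice}

We next ask whether long pendant edges erase the location of the hybrid. For positive vectors $s^1,s^2,s^3$, with the convention $s^m_\A=1$, define
\[
(s\cdot\q)_{\omega_1\omega_2\omega_3}=s^1_{\omega_1}s^2_{\omega_2}s^3_{\omega_3}\,q_{\omega_1\omega_2\omega_3}.
\]
Lengthening the pendant edges is the case where all $\hat s^m_i<1$. Adding many substitutions of every type makes all $\hat s^m_i$ small.

\begin{theorem}[Decay or persistence]\label{thm:decay}
Let $\q\in\M_1$, and compute $\Delta'_i$ and $B'_{ii}$ from the point $\q'$ obtained by exchanging leaves $1$ and $2$. If all $\Delta'_i>0$ and all entries of the three matrices $B'_{ii}$ are positive, then $s\cdot\q\in\M_2$ whenever all $\hat s^m_i$ are sufficiently small. Otherwise $s\cdot\q\notin\M_2$ for every positive $s$. The same holds with $3$ in place of $2$.
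\end{theorem}

\begin{proof}
After exchanging leaves, the question is whether $s\cdot\q'\in\M_1$. In \eqref{eq:param}, the action of $s$ replaces $(\alpha,\beta,b,c,e)$ by $(s^1\alpha,s^1\beta,s^2b,s^3c,e)$.

Suppose $s\cdot\q'\in\M_1$ for some positive $s$. Then $\q'$ is given by \eqref{eq:param} with positive reduced parameters and all $\hat e_i<1$. By Lemma~\ref{lem:planar}, it has a factorization with positive entries and negative determinants. Hence $\Delta'_i>0$, and $B'_{ii}=V_iV_i^\top$ has positive entries.

Conversely, suppose these inequalities hold. Since $F(\q')=0$, Lemma~\ref{lem:fact} gives a factorization satisfying (P1). Its six rows have pairwise positive inner products, so a rotation moves them into the open positive quadrant. Lemma~\ref{lem:planar} then gives positive reduced parameters for $\q'$ with all $\hat e_i<1$. The other inequalities in \eqref{eq:adm} hold for $s\cdot\q'$ once all $\hat s^m_i$ are small.
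\end{proof}

Under JC the first alternative always occurs, which agrees with the decay found in \cite{Currie}. Under the Kimura models, a linear inequality in the rates forces the second.

\begin{corollary}[Distinguishability criterion]\label{cor:criterion}
Suppose that, for two distinct $l,l'\in\{\C,\G,\T\}$, the parameters of $\N_1$ satisfy
\begin{equation}\label{eq:crit}
\bigl|(\rho^4_l-\rho^6_l)-(\rho^4_{l'}-\rho^6_{l'})\bigr|\ \ge\ \rho^5_l+\rho^5_{l'}.
\end{equation}
Then $s\cdot\q\notin\M_2\cup\M_3$ for every positive $s$. In particular, the hybrid node is determined for every $\delta\in(0,1)$ and all pendant edges.
\end{corollary}

\begin{proof}
By \eqref{eq:V}, the slopes of $g_i$ and $f_i$ are
\[
\sqrt{(1-\delta)/\delta}\ \exp\bigl(2(\rho^4_i-\rho^6_i\mp\rho^5_i)\bigr),
\]
with the minus sign for $g_i$. So \eqref{eq:crit} says that two of the three angular intervals $[\arg g_i,\arg f_i]$ have disjoint interiors.

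Choose $i$ with $\arg f_i$ least. Let $\phi_j,\phi_k$ and $\gamma_j,\gamma_k$ be the arguments of $f_j,f_k$ and $g_j,g_k$, measured from $f_i$. They lie in $(-\pi/2,\pi/2)$ and satisfy $\phi_j,\phi_k\ge0$, $\gamma_j<\phi_j$ and $\gamma_k<\phi_k$. By disjointness, one of $\gamma_j,\gamma_k$ is nonnegative, say $\gamma_k$.

We have $\Delta'_i=y_jy_kx_iz_i-y_iq_{jik}q_{kij}$. Reading the coordinates from $B_{jk}=V_jV_k^\top$ gives
\[
\frac{\Delta'_i}{x_\C x_\G x_\T}
=\ip{f_i}{f_j}\ip{f_i}{f_k}\ip{g_j}{g_k}-\ip{f_i}{g_j}\ip{f_i}{g_k}\ip{f_j}{f_k}.
\]
Divide by the positive number $|f_i|^2|f_j||f_k||g_j||g_k|\cos\phi_j\cos\phi_k\cos\gamma_j\cos\gamma_k$. The result is
\[
\tan\gamma_j\tan\gamma_k-\tan\phi_j\tan\phi_k\ \le\ \tan\phi_j\,(\tan\gamma_k-\tan\phi_k)\ \le\ 0.
\]
Thus $\Delta'_i\le0$, and Theorem~\ref{thm:decay} excludes $\M_2$. Exchanging leaves $2$ and $3$ exchanges edges $4$ and $6$ and preserves \eqref{eq:crit}. So $\M_3$ is excluded as well.
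\end{proof}

In Example~\ref{ex:intro}, with branch lengths $t_m=\rho^m_\C+\rho^m_\G+\rho^m_\T$, inequality \eqref{eq:crit} reads $|t_4-t_6|\ge\frac53t_5$. In general it favors \emph{small} parental divergence. It does require either a departure from the molecular clock or substitution ratios that vary between edges, because a clock forces $|t_4-t_6|\le t_5$.

\begin{observation}[Size of the identifiable region]
Under K2P or K3P, draw the free rates $\rho^m_i$ independently from one distribution. Apply \eqref{eq:crit} with $l=\C$ and $l'=\G$. It holds with twice the probability that a sum of two draws exceeds a sum of four others.

For rates uniform on an interval $(0,t)$, reflect the first two draws. The probability becomes twice the chance that six standard uniform variables sum to at most $2$, namely $2(2^6-6)/6!=29/180$. If instead the $\hat a^m_i$ are uniform on $(0,1)$, the rates are exponential, and the probability is $2\cdot 6/2^5=3/8$.

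So the hybrid is determined for at least $16.1\%$ and $37.5\%$ of parameters, respectively, for every $\delta$. The analogous JC simulations in \cite[Section~3.4]{Currie} gave under $1\%$ and about $5.7\%$.
\end{observation}

Both the overlap and the criterion pass to larger networks.

\begin{corollary}
Let $\N$ be a binary semi-directed network of any level. Suppose it contains a triangle whose three incident edges are cut edges, each with leaves on both sides. Let $\N'$ be a semi-directed network obtained by moving the reticulation vertex of that triangle. Under K2P or K3P, a nonempty open set of parameters of $\N$ gives distributions in the model of $\N'$. No parameters satisfying \eqref{eq:crit} on the triangle do so.
\end{corollary}

\begin{proof}
Sum the monomial parameterization over the displayed trees. Each nontrivial Fourier coordinate of $\N$ factors as $q_{\bar\omega_1\bar\omega_2\bar\omega_3}R_\omega$. Here $\q$ comes from the triangle and its three cut edges, $\bar\omega_m$ is the sum of the leaf states behind the $m$th cut edge, and $R_\omega$ involves only the other parameters. The same factorization, with the same function $R_\omega$, holds for $\N'$. The first claim now follows from Theorem~\ref{thm:venn}.

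For the second, marginalize to one leaf behind each cut edge. Then $R_\omega$ is a product of three positive factors, one for each chosen leaf, so the marginal is $s\cdot\q$ for a positive $s$. The same is true for $\N'$. Equality of the two marginals would contradict Corollary~\ref{cor:criterion}.
\end{proof}

\subsection{Beyond the Kimura Models}

Theorem~\ref{thm:venn} fails for the next standard equivariant model above K3P. In the \emph{strand symmetric model}, all parameters are invariant under $\A\leftrightarrow\T$, $\C\leftrightarrow\G$. On $\N_1$ the parameters are $\delta$, the joint distribution $J$ of the states at the neighbors of leaves $2$ and $3$, and transition matrices $M_1,M_2,M_3,M_4,M_6$. With $U=\delta M_4M_1$ and $W=(1-\delta)M_6M_1$, the distribution is
\[
P(\omega_1,\omega_2,\omega_3)=\sum_{\xi,\eta}J(\xi,\eta)M_2(\xi,\omega_2)M_3(\eta,\omega_3)\bigl(U(\xi,\omega_1)+W(\eta,\omega_1)\bigr).
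\]

\begin{theorem}
Under the strand symmetric model, the hybrid node of a 3-leaf triangle is generically identifiable.
\end{theorem}

\begin{proof}
Let $P_n$ be the $4\times4$ slice of $P$ in which leaf $h$ has state $n$. Put $P_+=\sum_nP_n$ and $X_n=P_n\adj(P_+)$, and define the polynomial
\[
\Phi_h=\tr\bigl(X_\A(X_\C X_\G-X_\G X_\C)\bigr).
\]
For a tree, the $X_n$ commute \cite{AR}. We show that the weaker relation $\Phi_h=0$ holds on $\N_h$.

Take $h=1$, and let $U_n,W_n$ denote columns of $U,W$. For generic parameters, $P_+=M_2^\top JM_3$ is invertible and
\[
P_nP_+^{-1}=M_2^\top\bigl(\diag(U_n)+J\diag(W_n)J^{-1}\bigr)(M_2^\top)^{-1}.
\]
So each $X_n$ is a sum of two matrices, one from each of two commuting families. The trilinear form $\tr(X(X'X''-X''X'))$ vanishes whenever two of its arguments commute. Every term in the expansion of $\Phi_1$ has two arguments from one family. Thus $\Phi_1=0$ for generic parameters, and by continuity for all.

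By symmetry, it remains to show that $\Phi_2$ is not identically zero on $\N_1$. As it is polynomial in the parameters, a boundary point suffices. Take all $M_m=I$ and $\delta=1/2$. Let $J$ be uniform on the strand symmetric set $\{\A\A,\T\T,\C\C,\G\G,\A\T,\T\A,\C\A,\G\T\}$. In terms of matrix units, the slices of $16P$ at leaf $2$ are
\begin{align*}
P_\A&=2E_{\A\A}+E_{\A\T}+E_{\T\T},& P_\C&=2E_{\C\C}+E_{\C\A}+E_{\A\A},\\
P_\T&=2E_{\T\T}+E_{\T\A}+E_{\A\A},& P_\G&=2E_{\G\G}+E_{\G\T}+E_{\T\T}.
\end{align*}
They are block triangular for the partition $\{\A,\T\},\{\C,\G\}$, and $P_+$ is invertible. The $\{\C,\G\}$ blocks are diagonal and contribute nothing to $\Phi_2$. On the $\{\A,\T\}$ block, $P_+=\left(\begin{smallmatrix}4&1\\1&4\end{smallmatrix}\right)$, and the matrices $15P_nP_+^{-1}$ for $n=\A,\C,\G$ are
\[
\begin{pmatrix}7&2\\-1&4\end{pmatrix},\qquad
\begin{pmatrix}4&-1\\0&0\end{pmatrix},\qquad
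\begin{pmatrix}0&0\\-1&4\end{pmatrix}.
\]
The commutator of the last two is $\left(\begin{smallmatrix}1&-4\\4&-1\end{smallmatrix}\right)$. Its product with the first has trace $15\ne0$.
\end{proof}

Theorem~\ref{thm:venn} also depends on each edge having its own rates. Suppose instead that edge $m$ has transition matrix $\exp(t_mQ)$ with $t_m>0$, for one irreducible reversible rate matrix $Q$, and that the root is stationary. The ambiguous parameters can then be listed exactly.

\begin{theorem}
Assume that $Q$ has at least two distinct nonzero eigenvalues. The distribution on $\N_1$ also arises on $\N_2$, from some irreducible reversible rate matrix and some branch lengths and inheritance probability, if and only if $t_6=t_4+t_5$. It arises on $\N_3$ if and only if $t_4=t_5+t_6$.
\end{theorem}

\begin{proof}
By symmetry we treat $\N_2$. The conditional distribution of leaf $3$ given leaf $2$ is $\exp(TQ)$, where $T=t_2+t_5+t_3$. That of leaf $3$ given leaf $1$ is $E(-Q)$, where
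\[
E(\lambda)=\delta\exp(-\lambda T_1)+(1-\delta)\exp(-\lambda T_2),\qquad
T_1=t_1+t_4+t_5+t_3,\quad T_2=t_1+t_6+t_3.
\]
Suppose the distribution also arises on $\N_2$ with rate matrix $Q'$. Then $E(-Q)=\exp(T'Q')$ for some $T'>0$, and $\exp(TQ)=E'(-Q')$ for a mixture $E'$ of the same form.

Let $\lambda<\mu$ be the least and greatest positive eigenvalues of $-Q$, and let $\lambda'\le\mu'$ be those of $-Q'$. The function $E$ is strictly decreasing. Comparing eigenvalues therefore gives $E(\lambda)=\exp(-\lambda'T')$ and $E(\mu)=\exp(-\mu'T')$. Jensen's inequality gives $E(\mu)\ge E(\lambda)^{\mu/\lambda}$, with equality only if $T_1=T_2$. Hence $\mu'/\lambda'\le\mu/\lambda$. The same argument for $E'$ gives the reverse inequality. So equality holds and $T_1=T_2$, that is, $t_6=t_4+t_5$.

Conversely, if $t_6=t_4+t_5$, the two displayed trees have leg lengths
\[
(t_1+t_4,\ t_2,\ t_3+t_5)\qquad\text{and}\qquad(t_1+t_4+t_5,\ t_2+t_5,\ t_3).
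\]
These are also displayed by $\N_2$. Give it pendant lengths $(t_1+t_4,\,t_2/2,\,t_3)$ and an undirected triangle edge of length $t_5$. Give the reticulation edges from the sides of leaves $1$ and $3$ lengths $t_2/2$ and $t_2/2+t_5$, with probabilities $\delta$ and $1-\delta$.
\end{proof}

The relation $t_6=t_4+t_5$ holds in the clock-like ghost-lineage scenario that \cite{Currie} showed to be ambiguous under JC. For the rate matrices above, this relation and its mirror image are the only sources of ambiguity.

\section{Discussion}

We have described the 3-leaf triangle network exactly under both Kimura models, which answers the question raised in \cite{Currie}. The failure of generic identifiability found there extends to K2P and K3P. It does not extend to the strand symmetric model, or to a shared reversible rate matrix with more than one nonzero eigenvalue.

The three practical requirements found under JC are special to that model. In the planar picture, each type of substitution contributes an angular interval, and under JC the three intervals coincide. Once two of them separate, a determinant rules out each wrong hybrid. Pendant edges cannot change the sign of that determinant.

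These are statements about exact distributions. The determinants shrink as the pendant edges grow, so a persistent signal may still need very long sequences to detect. Our models also omit coalescence and rate variation across sites. Testing the inequalities on finite data, and finding a full semialgebraic description of the strand symmetric triangle, remain open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app}

By Lemmas~\ref{lem:planar} and~\ref{lem:fact}, we must decide whether some rotation of a given factorization satisfies (P2) and (P3). The first lemma below describes the suitable rotations. The second reduces the search to eight candidates.

\subsection{Eliminating the Rotation}

\begin{lemma}\label{lem:rot}
Suppose that $\q$ satisfies \eqref{c:pos}--\eqref{c:h}. Then $N$ is positive definite. Moreover, $\q$ has a factorization satisfying (P1)--(P3) if and only if some $\zeta\in\R^2_{>0}$ satisfies $(r_k\cdot\zeta)^2<N(\zeta)$ for all $k$.
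\end{lemma}

\begin{proof}
Since $\ip{u_\C}{u_\C}>0$, Lemma~\ref{lem:fact}(c) gives a factorization satisfying (P1). We regard $f_i,g_i,u_i,v_i$ as vectors in the plane.

\emph{Step 1: the extreme vectors.} By \eqref{c:acute}, the six vectors $u_i,v_i$ are nonzero and have pairwise positive inner products. Their arguments therefore span an interval of length $\sigma<\pi/2$. The matrix with rows $u_i,v_i$ has determinant $(1-\hat x_i)\det V_i<0$, so $u_i$ has a larger argument than $v_i$. Hence $\sigma>0$, the largest argument belongs to some $u_l$, and the smallest belongs to some $v_{l'}$. The pair $(u,v)$ minimizing $\kappa$ is such an extreme pair, and $\kappa=\cos^2\sigma$. After a rotation, we may assume that $\arg v=0$ and $\arg u=\sigma$.

\emph{Step 2: condition (P2).} All factorizations satisfying (P1) are obtained by taking coordinates in a frame
\[
n=(\cos\theta,\sin\theta),\qquad n^\perp=(-\sin\theta,\cos\theta).
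\]
Condition (P2) holds in this frame exactly when $\sigma-\pi/2<\theta<0$, modulo $2\pi$.

Let $\varepsilon_1$ and $\varepsilon_2$ be the values of $(\cos2\theta,\sin2\theta)$ at $\theta=0$ and $\theta=\sigma-\pi/2$. The angle between them is $\pi-2\sigma\in(0,\pi)$. So they are linearly independent, and $\varepsilon_1\cdot\varepsilon_2=1-2\kappa$. It follows that
\[
|\zeta_1\varepsilon_1+\zeta_2\varepsilon_2|^2=N(\zeta),
\]
and $N$ is positive definite. The frames satisfying (P2) are exactly those with
\begin{equation}\label{eq:arc}
(\cos2\theta,\sin2\theta)=\frac{\zeta_1\varepsilon_1+\zeta_2\varepsilon_2}{\sqrt{N(\zeta)}},\qquad \zeta\in\R^2_{>0},
\end{equation}
and $\theta\in(-\pi/2,0)$.

\emph{Step 3: condition (P3).} Put
\[
D_i(\theta)=\ip{f_i}{n}\ip{g_i}{n}-\ip{f_i}{n^\perp}\ip{g_i}{n^\perp}.
\]
The two products in this formula add up to $h_i$. So in the frame $(n,n^\perp)$ we have $f_{i1}g_{i1}=(h_i+D_i)/2$ and $f_{i2}g_{i2}=(h_i-D_i)/2$. For $l=l'$, condition (P3) is \eqref{c:h}. For distinct indices, taken in both orders, it is
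\begin{equation}\label{eq:strip}
|D_i(\theta)-D_j(\theta)|<2-h_i-h_j.
\end{equation}

By the double-angle formulas, $D_i$ is a linear function of $(\cos2\theta,\sin2\theta)$. At $\theta=0$ we have $n=v/|v|$, and at $\theta=\sigma-\pi/2$ we have $n^\perp=u/|u|$. The values of $D_i$ at these two angles are thus the two entries of $p_i$. For $\theta$ as in \eqref{eq:arc}, it follows that $D_i(\theta)=p_i\cdot\zeta/\sqrt{N(\zeta)}$. So \eqref{eq:strip} becomes $|r_k\cdot\zeta|<\sqrt{N(\zeta)}$.
\end{proof}

\begin{lemma}\label{lem:eight}
Let $r_\C,r_\G,r_\T\in\R^2$, let $N$ be a positive definite quadratic form, and put $\nu(\zeta)=\max_k|r_k\cdot\zeta|$. Then $\nu(\zeta)<\sqrt{N(\zeta)}$ holds for some $\zeta\in\R^2_{>0}$ if and only if it holds for some $\zeta\in Z$.
\end{lemma}

\begin{proof}
The vectors in $Z$ lie in the closed positive quadrant, so the ``if'' direction follows by continuity.

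For the converse, suppose that $\nu\ge\sqrt N$ on $Z$. Consider the lines orthogonal to the nonzero vectors among the $r_j\pm r_k$. If the line orthogonal to $(r',r'')$ meets the open quadrant, it is spanned by $(|r''|,|r'|)$. These lines therefore divide the closed quadrant into cones, each generated by two linearly independent vectors $\zeta',\zeta''\in Z$.

Fix one such cone. Each function
\[
(r_j\cdot\zeta)^2-(r_k\cdot\zeta)^2=\bigl((r_j+r_k)\cdot\zeta\bigr)\bigl((r_j-r_k)\cdot\zeta\bigr)
\]
is nonnegative throughout the cone or nonpositive throughout it. Hence there is a single $k$ with $\nu(\zeta)=|r_k\cdot\zeta|$ on the whole cone. Also $r_k\ne0$, because $\nu(\zeta')\ge\sqrt{N(\zeta')}>0$.

The function $r_k\cdot\zeta$ has no zero in the interior of the cone. At such a zero $\nu$ would vanish, and so would $(r_j\pm r_k)\cdot\zeta$ for $j\neq k$. At least one of $r_j\pm r_k$ is nonzero, so one of the dividing lines would pass through the interior, which is impossible.

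Thus $\nu$ is linear on the cone. For $\lambda',\lambda''\ge0$, the triangle inequality for the norm $\sqrt N$ gives
\[
\nu(\lambda'\zeta'+\lambda''\zeta'')=\lambda'\nu(\zeta')+\lambda''\nu(\zeta'')
\ge\lambda'\sqrt{N(\zeta')}+\lambda''\sqrt{N(\zeta'')}
\ge\sqrt{N(\lambda'\zeta'+\lambda''\zeta'')}.
\]
So $\nu\ge\sqrt N$ on the whole quadrant.
\end{proof}

\subsection{Proof of the ``Only If'' Direction}

Let $\q\in\M_1$. Lemma~\ref{lem:planar} gives \eqref{c:pos} and a factorization satisfying (P1)--(P3). By (P1), $\det B_{jk}=\det V_j\det V_k>0$, which is \eqref{c:det}. By Lemma~\ref{lem:fact}(b), $B_{ii}=V_iV_i^\top$ is symmetric, so \eqref{c:F} holds by Lemma~\ref{lem:fact}(a).

The form $\ip{\cdot}{\cdot}$ is now the dot product of the rows. Hence (P2) gives \eqref{c:acute}, and (P3) with $l=l'$ gives \eqref{c:h}. Lemmas~\ref{lem:rot} and~\ref{lem:eight} then give \eqref{c:last}. \qed

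\subsection{Proof of the ``If'' Direction}

Let $\q$ satisfy \eqref{c:pos}--\eqref{c:last}. By Lemma~\ref{lem:rot}, $N$ is positive definite. By Lemma~\ref{lem:eight}, some $\zeta\in\R^2_{>0}$ satisfies $(r_k\cdot\zeta)^2<N(\zeta)$ for all $k$. Lemma~\ref{lem:rot} then gives a factorization satisfying (P1)--(P3). Condition \eqref{c:pos} says that $\q$ is positive with all $\hat x_i<1$. So $\q\in\M_1$ by Lemma~\ref{lem:planar}. \qed

\end{document}
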